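# Excess Risk in Moment Distributionally Robust Prediction: An ℓ∞ Counterexample and an Elementary Euclidean Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. [2022, Theorem 2] state that, with probability at least $1-\rho$, the excess worst-case risk of their moment-based robust predictor is at most
$$b=\frac{4KB}{\varepsilon\sqrt m}\Big(1+\frac32\sqrt{\frac{\ln(4/\rho)}2}\Big).$$
Here $m$ is the sample size, $K$ bounds the loss, $B$ bounds the feature norm and $\varepsilon$ is the ambiguity radius. The statement does not restrict the norm, and we show that it is false for $\ell_\infty$. For the Euclidean norm and any finite label set, we give an elementary proof of the bound $\max\{b,2500b^2/K\}$. This is exactly the stated bound when $b\le K/2500$, and it implies the bound $50b$ for every sample size. We do not obtain the original constant when $K/2500<b<K$.

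## 1 Introduction

A moment-based robust predictor minimizes its worst expected loss over distributions whose feature means are close to those of the sample. The main statistical result of Li et al. [2022] says that this predictor is nearly minimax optimal for the population. The bound depends on neither the number of features nor the number of labels. This matters in tree structured prediction, where the label set is exponentially large.

We set out to simplify the proof, and found two obstacles. First, the theorem is false for general norms, so it has no proof at full strength. Second, the published argument uses a uniform convergence bound that fails even for the Euclidean norm.

**Contributions.** We refute the statement for the $\ell_\infty$ norm with a two-label example (Proposition 2). For the Euclidean norm, we prove the claimed rate for all $m$, and the claimed constant once $b\le K/2500$ (Theorem 3). The proof uses the minimax theorem, one application of McDiarmid's inequality and a coin-tossing argument. It needs no Rademacher complexity, contraction inequality or generalization theorem.

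## 2 Background and Related Works

**Minimax prediction.** Farnia and Tse [2016] prove an excess worst-case risk bound for a scalar label statistic and inputs bounded in $\ell_2$. Li et al. [2022] adapt that proof to joint feature maps by invoking Theorem 26.12 of Shalev-Shwartz and Ben-David [2014]. That theorem concerns losses that depend on the parameter through one inner product, whereas the structured loss involves one per label.

**Stochastic convex optimization.** Shalev-Shwartz et al. [2009] and Feldman [2016] show that convex Lipschitz losses admit no dimension-free uniform convergence. Feldman also shows that $\ell_1$ regularization need not help. Our two examples follow their idea of using a coordinate tailored to the sample. Step 1 of our main proof subtracts a tangent at the population minimizer to obtain a non-negative loss. This device is taken from Carmon et al. [2023].

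**Stability and ghost samples.** Deriving stability from the curvature of a regularizer goes back to Bousquet and Elisseeff [2002]. Nguyen-Cung and Nguyen [2026] obtain logarithm-free tail bounds under uniform stability, strong convexity or quadratic growth. An unsquared norm is flat along rays and guarantees none of these properties. Bounding a $k$-th moment of the risk by adding $k$ test points and summing over $k$-subsets is a known method; see Hanneke and Kontorovich [2026, Lemma 4.3] for a recent use. We bound the sum by the argument behind Kraft's inequality, examining the point of largest loss first. We have not seen this ordering used for the purpose before.

## 3 Method

### 3.1 Formulation

Let $\mathcal Y$ be a finite label set, $P$ a distribution of pairs $z=(x,y)$, and $S$ an i.i.d. sample of size $m$. Write $\mathbb E_P$ and $\mathbb E_S$ for population and sample averages over $z$. Let $0\le\ell\le K$ be a loss and $\phi$ a feature map into $\mathbb R^d$ with $\|\phi\|\le B$. Extend both linearly to distributions $p,q$ on $\mathcal Y$. Throughout, $K,B,\varepsilon>0$, and all functions and tie-breaking rules are measurable.

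Put $v_z(q)=\phi(x,q)-\phi(x,y)$ and $H(q)=\min_p\ell(p,q)\in[0,K]$. By the minimax theorem, the adversarial loss is
$$f_z(\theta):=\min_p\max_q\{\ell(p,q)+\theta^\top v_z(q)\}=\max_q\{H(q)+\theta^\top v_z(q)\}.\tag{1}$$
It is convex and $f_z(0)\le K$. Taking $q$ to be the point mass at $y$ shows that $f_z\ge0$. Let $\theta^*$ and $\theta_S$ be any minimizers of
$$F(\theta)=\mathbb E_Pf_z(\theta)+\varepsilon\|\theta\|_*\qquad\text{and}\qquad F_S(\theta)=\mathbb E_Sf_z(\theta)+\varepsilon\|\theta\|_*,$$
respectively. These are $\theta^*_{\rm true}$ and $\theta^*_{\rm emp}$ in Li et al. [2022].

The prediction $p^\theta_x$ is a minimizing $p$ in (1); the set of minimizers does not depend on $y$. Its worst-case risk is
$$W(\theta)=\sup_{Q\in\mathcal B(P)}\mathbb E_Q\,\ell(p^\theta_x,y),\qquad \mathcal B(P)=\{Q:Q_X=P_X,\ \|\mathbb E_Q\phi-\mathbb E_P\phi\|\le\varepsilon\}.$$
For $\rho\in(0,1]$ set
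$$t=\sqrt{\ln(4/\rho)/2},\qquad b=\frac{2KB}{\varepsilon\sqrt m}(2+3t).$$
The claim under study is that $W(\theta_S)-W(\theta^*)\le b$ with probability at least $1-\rho$.

We need one form of the duality used by Farnia and Tse and by Li et al. It is proved, along with all other results, in Appendix A.

**Proposition 1.** *For any norm, $W\le F$. Moreover, there is a conditional distribution $q^*_x$ such that $h_z:=H(q^*_x)$ and $g_z:=v_z(q^*_x)$ satisfy $\mathbb E_Ph_z=F(\theta^*)$ and $\|\mathbb E_Pg_z\|\le\varepsilon$. Consequently $W(\theta^*)=F(\theta^*)$.*

### 3.2 General Norms

**Proposition 2.** *Let the feature norm be $\ell_\infty$, with $K=B=1$ and $\varepsilon=1/8$. For every $m$ there is a two-label problem with 0–1 loss in which $W(\theta_S)-W(\theta^*)\ge1/4$ for every sample and every choice of minimizers.*

With these parameters and $\rho=1/2$ we have $b<81/\sqrt m$. The claimed inequality therefore fails with probability one when $m\ge2\cdot10^5$. The two labels can be taken to be the two single-root dependency trees of a two-word sentence, with normalized Hamming loss and features placed on the root arcs.

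### 3.3 The Euclidean Norm

The published proof uses uniform convergence on the ball $\|\theta\|_*\le K/\varepsilon$. This fails for the Euclidean norm too. Take $K=B=1$, $\varepsilon=1/4$ and $x$ uniform on $[2m]$. The labels are $0$, which is always the true label, and the $m$-subsets $I\subset[2m]$. Put $\phi(x,0)=0$ and $\phi(x,I)=\mathbf 1(x\notin I)e_I$. If $I$ contains the sampled inputs, then $\mathbb E_Sf_z(4e_I)\le1$, while $\mathbb E_Pf_z(4e_I)\ge2$.

The minimizer nevertheless generalizes.

**Theorem 3.** *In the setting of Section 3.1, let the norm be Euclidean. For every $\rho\in(0,1]$, with probability at least $1-\rho$,*
$$W(\theta_S)-W(\theta^*)\le\max\{b,\ 2500\,b^2/K\}.$$
*On this event the excess risk is at most $b$ if $b\le K/2500$, and at most $50b$ in all cases.*

The idea is that the Euclidean norm is curved across rays. Two minimizers of nearly equal length, computed from nearly equal samples, must have nearly equal directions. The error depends on the largest loss among the exchanged points. The next lemma shows that this weak form of stability is enough.

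**Lemma 4.** *Let $k\ge1$ be an integer, let $c,A,M,\mu,\nu>0$, and let $\mathcal E$ be a measurable set of samples of size $m$. Suppose that each $S\in\mathcal E$ has a weight function $0\le w_S(z)\le M$ such that:*

1. *$\mathbb E_Sw_S\le\mu$ and $\mathbb E_Pw_S\ge\nu$.*
2. *If $S'\in\mathcal E$ arises from $S$, up to order, by exchanging at most $k$ points, and $w_S(z)\ge w_S(z')$ for every removed or inserted point $z'$, then $w_S(z)\le c\,(w_{S'}(z)+A)$.*

*Then*
$$\Pr(S\in\mathcal E)\le e\sqrt k\,\Big(\frac{c(\mu+A)+kM/m}{\nu}\Big)^k .$$

## 4 Discussion and Conclusion

The bound of Li et al. [2022] is false for $\ell_\infty$. For $\ell_2$ it holds within a factor of 50. It holds as stated beyond a sample size that depends only on $B/\varepsilon$ and $\rho$.

That threshold is large, and we have not optimized it. We neither prove nor refute the original Euclidean constant for $K/2500<b<K$; for $b\ge K$ it is trivial. Our proof uses more elementary tools than the published argument, but it is not shorter, because the uniform convergence step has to be replaced. We know of no earlier valid proof of the Euclidean rate for arbitrary finite label sets.

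## A Technical Proofs

We use two classical results.

* **Minimax theorem** [Sion, 1958]. Let $G(q,\theta)$ be concave and upper semicontinuous in $q$ on a compact convex set, and convex and continuous in $\theta$ on a convex set. Then $\max_q\inf_\theta G=\inf_\theta\max_qG$.
* **Bounded differences** [McDiarmid, 1989]. Suppose a function of $m$ independent variables changes by at most $\beta$ when one variable changes. Then it exceeds its mean by more than $s>0$ with probability at most $\exp(-2s^2/(m\beta^2))$.

**Proof of Proposition 1.** By (1), every label $y'$ satisfies
$$\ell(p_x^\theta,y')+\theta^\top\phi(x,y')\le f_z(\theta)+\theta^\top\phi(x,y),$$
and the right side depends only on $x$. For $Q\in\mathcal B(P)$, integration gives
$$\mathbb E_Q\ell(p^\theta_x,y)\le\mathbb E_Pf_z(\theta)+\theta^\top(\mathbb E_P\phi-\mathbb E_Q\phi)\le F(\theta).$$

The conditional distributions $q=(q_x)$ form a weakly compact convex subset of $L^2(P_X;\mathbb R^{\mathcal Y})$. The function
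$$G(q,\theta)=\mathbb E_P[H(q_x)+\theta^\top v_z(q_x)]+\varepsilon\|\theta\|_*$$
is concave and norm-continuous in $q$, hence weakly upper semicontinuous. Pointwise maximization gives $\max_qG=F(\theta)$. The minimax theorem therefore provides $q^*$ with $\inf_\theta G(q^*,\theta)=F(\theta^*)$.

This infimum is finite only if $\|\mathbb E_Pg_z\|\le\varepsilon$, and it then equals $\mathbb E_Ph_z$. Thus the distribution with marginal $P_X$ and conditional $q^*$ lies in $\mathcal B(P)$. Every predictor has risk at least $\mathbb E_Ph_z=F(\theta^*)$ under it, so $W(\theta^*)=F(\theta^*)$. ∎

**Proof of Proposition 2.** Let $\mathcal Y=\{\pm1\}$, let $x$ be uniform on $[4m]$, and let the true label always be $+1$. The features are $\phi_0(x,y)=y/2$ and $\phi_I(x,y)=y\mathbf 1(x\in I)$ for each $m$-subset $I\subset[4m]$. The dual norm is $\ell_1$.

Write $\gamma_\theta(x)=\theta_0+2\sum_{I\ni x}\theta_I$, and let $p$ denote the probability of predicting $-1$. Then
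$$f_{(x,1)}(\theta)=\min_{p\in[0,1]}\max\{p,\ 1-p-\gamma_\theta(x)\}.$$
When $|\gamma_\theta(x)|\le1$, both the value and the unique minimizer equal $(1-\gamma_\theta(x))/2$. In particular, $W(\theta^*)=F(\theta^*)\le F(e_0)=1/8$.

Choose $I$ containing all sampled inputs. Setting $\theta_0$ to zero and adding half its value to $\theta_I$ preserves $\gamma_\theta$ on the sample and lowers $\|\theta\|_1$ by at least $|\theta_0|/2$. So the zeroth coordinate of $\theta_S$ vanishes. Also $\varepsilon\|\theta_S\|_1\le F_S(e_I/2)=\varepsilon/2$.

It follows that $|\gamma_{\theta_S}|\le1$. Since every $m$-subset has probability $1/4$, we also get $\mathbb E_P\gamma_{\theta_S}\le1/4$. Finally $P\in\mathcal B(P)$, so $W(\theta_S)\ge(1-1/4)/2=3/8$. ∎

**Proof of Lemma 4.** Put $a=c(\mu+A)$ and $\lambda=k/(ma+kM)$. For $0\le\omega\le M$ we have $\lambda\omega<1$ and
$$1-\lambda\omega\ge\exp\Big(-\frac{\lambda\omega}{1-\lambda M}\Big)=\exp\Big(-\frac{k\omega}{ma}\Big).\tag{2}$$
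Fix points $z_1,\dots,z_{m+k}$. For a $k$-subset $J$ of the indices, let $S_J$ be the subsequence outside $J$. Call $J$ a *candidate* if $S_J\in\mathcal E$, and abbreviate $w_J=w_{S_J}$.

Repeat the following step until every index is decided or no candidate survives.

> Among undecided indices $i$ and surviving candidates $J_0$, choose a pair maximizing $w_{J_0}(z_i)$, with a fixed rule for ties. Call the maximum $\omega_i$. Declare $i$ "in" with probability $\lambda\omega_i$ and "out" otherwise. Discard the candidates that disagree with this decision.

Fix a candidate $J$ and follow the run whose decisions all agree with $J$. When the pair $(i,J_0)$ is chosen, all indices in $J\triangle J_0$ are still undecided. By maximality, condition 2 applies with $S=S_{J_0}$, $S'=S_J$ and $z=z_i$. Hence
$$w_J(z_i)\le\omega_i\le c\,(w_J(z_i)+A).$$
Condition 1 now gives $\sum_{i\notin J}\omega_i\le ma$. By (2), the probability that $J$ survives to the end is
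$$\prod_{i\in J}\lambda\omega_i\prod_{i\notin J}(1-\lambda\omega_i)\ \ge\ (\lambda/e)^k\prod_{i\in J}w_J(z_i).$$
At most one candidate survives to the end, so
$$\sum_{J\text{ candidate}}\ \prod_{i\in J}w_J(z_i)\le(e/\lambda)^k.$$

Now draw the $m+k$ points independently from $P$. For each $J$, the points in $J$ are independent of each other and of $S_J$. Taking expectations yields
$$\binom{m+k}{k}\,\nu^k\Pr(S\in\mathcal E)\le(e/\lambda)^k.$$
The lemma follows from $\binom{m+k}k\ge m^k/k!$ and $k!\le e\sqrt k\,(k/e)^k$. ∎

**Proof of Theorem 3.** Let $L=2B/\varepsilon$, and replace $(\ell,\phi,\theta)$ by $(\ell/K,\phi/\varepsilon,\varepsilon\theta/K)$. After this rescaling,
$$K=\varepsilon=1,\qquad \|v_z(q)\|\le L,\qquad\|v_z(q)-g_z\|\le L,\qquad b=L(2+3t)/\sqrt m .$$
Put $\tau=\max\{b,2500b^2\}$. The excess risk is at most $1$, and $\min\{1,\tau\}\le50b$. So it suffices to prove the bound $\tau$, and we may assume $\tau<1$, which gives $b<1/50$. We may also assume $L\ge1$, since otherwise $0$ is the only minimizer of both $F$ and $F_S$.

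Comparison with $\theta=0$ shows that $\|\theta^*\|$, $\|\theta_S\|$ and $\mathbb E_Sf_z(\theta_S)$ are at most $1$. By Proposition 1, it is enough to show that $F(\theta_S)-F(\theta^*)\le\tau$ with probability at least $1-\rho$.

*Step 1: a non-negative loss that is small on the sample.* Let $\bar g=\mathbb E_Pg_z$ and $\xi=\mathbb E_Sg_z-\bar g$. Define
$$N(\theta)=\|\theta\|+\theta^\top\bar g,\qquad D_z(\theta)=f_z(\theta)-h_z-\theta^\top g_z+N(\theta).$$
By (1) and Proposition 1, we have $D_z\ge N\ge0$ and
$$\mathbb E_PD_z(\theta)=F(\theta)-F(\theta^*),\qquad \mathbb E_SD_z(\theta)=F_S(\theta)-\mathbb E_Sh_z-\theta^\top\xi.$$
In particular $D_z(\theta^*)=0$ almost surely, and $N(\theta^*)=0$. Since $\|\bar g\|\le1$, the latter means $\theta^*=-\|\theta^*\|\bar g$. Writing $\hat D=\mathbb E_SD_z(\theta_S)$, we obtain
$$\|\theta_S-\theta^*\|^2=(\|\theta_S\|-\|\theta^*\|)^2+2\|\theta^*\|N(\theta_S)\le1+2\hat D .$$
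The inequality $F_S(\theta_S)\le F_S(\theta^*)$ then gives, almost surely,
$$\hat D\le\xi^\top(\theta^*-\theta_S)\le\|\xi\|(1+\hat D).$$

We have $\mathbb E\|\xi\|\le(\mathbb E\|\xi\|^2)^{1/2}\le L/\sqrt m$, and one sample point changes $\|\xi\|$ by at most $2L/m$. By bounded differences, except with probability $e^{-2t^2}=\rho/4$,
$$\|\xi\|\le L(1+2t)/\sqrt m\le2b/3<1/75.$$
Therefore
$$\Pr(\hat D>0.68\,\tau)\le\rho/4.\tag{3}$$

*Step 2: stability at nearly equal length.* Put $\alpha=\tau/100$, $\delta=\alpha/400$ and
$$w_z(\theta)=D_z(\theta)+\alpha(2+f_z(\theta)).$$
By (1),
$$w_z(\theta)=\max_q\Big\{\big[(1+\alpha)H(q)-h_z+2\alpha\big]+\theta^\top\big((1+\alpha)v_z(q)-g_z+\bar g\big)+\|\theta\|\Big\}.$$
The term in square brackets lies in $[-2,2]$, and the Lipschitz constant is at most $L+\alpha L+2\le4L$. Hence $2\alpha\le w_z(\theta)\le4(1+L\|\theta\|)$.

First consider moving along a ray. Let $\psi\ge0$ be a $\Lambda$-Lipschitz maximum of terms, each a constant in $[-C,C]$ plus a positively homogeneous function. For a unit vector $u$ and $r,r'\ge0$, termwise comparison gives $|r\psi(r'u)-r'\psi(ru)|\le C|r-r'|$. Thus
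$$r|\psi(r'u)-\psi(ru)|\le|r-r'|\,(C+\psi(ru)).$$
Multiply by $L$ and add the Lipschitz inequality. If $L|r-r'|\le\delta(1+Lr)$, the result is
$$|\psi(r'u)-\psi(ru)|\le\delta\,(\Lambda/L+C+\psi(ru)).$$
For $\psi=f_z$ the right side is $\delta(2+f_z(ru))$, and for $\psi=w_z$ it is $\delta(6+w_z(ru))$. Since $w_z\ge\alpha(2+f_z)\ge2\alpha$, we get
$$|f_z(r'u)-f_z(ru)|\le\frac{w_z(ru)}{400},\qquad|w_z(r'u)-w_z(ru)|\le\frac{w_z(ru)}{100}.\tag{4}$$

Now let $S'$ arise from $S$ by exchanging at most $k$ points. Write $\theta_S=ru$ and $\theta_{S'}=r'u'$ with $r,r'\ge0$ and unit vectors $u,u'$, choosing $u=u'$ if $rr'=0$. Suppose that

* $1+Lr$ and $1+Lr'$ lie in a common interval $(R/(1+\delta),R]$, so that (4) applies;
* $\omega:=w_z(\theta_S)\ge w_{z'}(\theta_S)$ for every removed or inserted point $z'$.

We claim that
$$0.98\,w_z(\theta_S)\le w_z(\theta_{S'})+16kLR/m.\tag{5}$$

Let $s=\|r'u-r'u'\|$. If $rr'>0$, then $-u$ is a subgradient of $\mathbb E_Sf_z$ at $\theta_S$, and $-u'$ is a subgradient of $\mathbb E_{S'}f_z$ at $\theta_{S'}$. Add the two subgradient inequalities. The common sample points cancel, leaving
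$$m(u-u')^\top(ru-r'u')\le\sum_{z'\text{ removed or inserted}}|f_{z'}(ru)-f_{z'}(r'u')|\le2k\Big(Ls+\frac\omega{400}\Big).$$
The last inequality passes through the point $r'u$ and uses (4). The left side equals $m(r+r')\|u-u'\|^2/2$, which is at least $ms^2/(2r')$. Since $Lr'\le R$,
$$(Ls)^2\le\frac{4kLR}m\Big(Ls+\frac\omega{400}\Big),\qquad\text{and hence}\qquad Ls\le\frac{4kLR}m+\frac\omega{400}.$$
This also holds if $rr'=0$, because then $s=0$. By (4) and the Lipschitz bound on $w_z$,
$$\omega-w_z(\theta_{S'})\le\frac\omega{100}+4Ls\le\frac\omega{50}+\frac{16kLR}m,$$
which proves (5).

*Step 3: summing over lengths.* For $j\ge0$ put
$$R_j=2L(1+\delta)^{-j},\qquad\kappa=\frac{\tau m}{400L^2},\qquad k_j=\lfloor\kappa(1+\delta)^j\rfloor .$$
Then $k_jLR_j/m\le\tau/200$. From $\tau\ge2500b^2$, $\tau\ge b$ and $t>0.83$ we get
$$\kappa\ge\tfrac{25}4(2+3t)^2\ge7(16+2t^2),\qquad\kappa>125,\qquad\kappa\delta\ge\frac{(2+3t)^2}{1.6\cdot10^7}>10^{-6}.\tag{6}$$

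Let $\mathcal E_j$ be the set of samples for which
$$\hat D\le0.68\,\tau,\qquad\mathbb E_PD_z(\theta_S)>\tau,\qquad 1+L\|\theta_S\|\in(R_{j+1},R_j].$$
These intervals cover every possible value of $1+L\|\theta_S\|$. By (5), Lemma 4 applies to $\mathcal E_j$ with $w_S(z)=w_z(\theta_S)$ and
$$k=k_j,\quad\mu=0.71\tau,\quad\nu=\tau,\quad c=1/0.98,\quad A=0.08\tau,\quad M=4R_j.$$
As $L\ge1$, we have $kM/m\le0.02\tau$. The ratio in the lemma is thus at most $0.79/0.98+0.02<5/6$. Since $k_j\ge125$,
$$\Pr(\mathcal E_j)\le e\sqrt{k_j}\,(5/6)^{k_j}\le e^{-(k_j+1)/7}\le e^{-\kappa(1+j\delta)/7}.$$
Summing the geometric series and using (6),
$$\sum_{j\ge0}\Pr(\mathcal E_j)\le e^{-\kappa/7}\Big(1+\frac7{\kappa\delta}\Big)\le e^{16-\kappa/7}\le e^{-2t^2}=\rho/4 .$$
Together with (3), this shows that $F(\theta_S)-F(\theta^*)=\mathbb E_PD_z(\theta_S)$ exceeds $\tau$ with probability at most $\rho/2$. ∎
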